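\documentclass[10pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Alg}{Algorithm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tp}{\intercal}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title[Sharp robustness margins via multiplicative noise]{Sharp Pole-Dependent Robustness Margins for Linear Systems via Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
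Mean-square stability under multiplicative noise can certify robust stability of a discrete-time linear system. We ask how much robustness it certifies in terms of the stable nominal matrix, the factor by which that matrix is scaled, and the noise variances. We obtain an ellipsoid of perturbations, which may vary in time, with a radius given explicitly by the roots of the minimal polynomial. The radius is exact for complex uncertainty directions. For real systems it is the best radius depending only on the minimal polynomial and the scaling; it is exact when the spectrum is real, and within a factor $\sqrt2$ of exact when the scaling is at least one. The result contains the auxiliary-system theorem of Gravell, Mohajerin Esfahani and Summers, improves its margin by an unbounded factor on examples, and gives a positive margin without scaling. We also construct an auxiliary system that loses at most a factor $\sqrt d$ against the scaled small-gain test, where $d$ is the degree of the minimal polynomial. This factor is optimal in a class of auxiliary systems built from polynomials in the nominal matrix.
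\end{abstract}

\maketitle

\section{Introduction}

A controller designed from an estimated model has to tolerate the estimation error. One way to prepare for this error is to represent it as multiplicative white noise. The resulting design problem is classical and is solved by a generalized Riccati equation (\cite{wonham,willems,boyd}). The actual error, however, persists from one time step to the next, so a theorem is needed to pass from \emph{mean-square stability} of the noisy model to \emph{robust stability} of the plant.

Bernstein \cite{bernstein} gave such a theorem in continuous time, using a shift of the nominal dynamics. Gravell, Mohajerin Esfahani and Summers \cite[Thm.~4.1]{GMS} treated discrete time, using the scaled system
\begin{align}\label{eq:scaled}
 x_{t+1}=\Big(cA+\sum_{i=1}^p\gamma_{ti}A_i\Big)x_t,\qquad \EE[\gamma_{ti}]=0,\quad \EE[\gamma_{ti}^2]=\alpha_i .
\end{align}
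They proved that if \eqref{eq:scaled} is mean-square stable with $c^2=1+\sum_i\eta_i$ and $\alpha_i\ge c^2\eta_i$, then $A+\sum_i\mu_iA_i$ is stable whenever $|\mu_i|<\eta_i$. The Cauchy--Schwarz inequality enlarges this box to the ellipsoid
\begin{align}\label{eq:CS}
 \sum_{i=1}^p\frac{\mu_i^2}{\alpha_i}\le 1-\frac1{c^2},
\end{align}
since the perturbed matrix is then a combination of $cA$ and the $\sqrt{\alpha_i}A_i$ whose coefficient vector has length at most one. We regard \eqref{eq:CS} as known; compare the theory of the outer spectral radius in \cite{pascoe}. Both margins vanish as $c\downarrow1$. A second result \cite[Thm.~3.2]{GMS} treats $c=1$ with a shared Lyapunov function, but its margin depends on the $A_i$ and can be arbitrarily small (Remark~\ref{rem:shared}). The reverse implication, from robust to mean-square stability, is studied in \cite{GS}.

We take up the \textbf{question} that motivates \cite{GMS}, in the following form:

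\emph{Given $A$, $c$ and the variances, which $\mu$ give a stable matrix $A+\sum_i\mu_iA_i$ for every choice of directions $A_i$ that makes \eqref{eq:scaled} mean-square stable?}

The answer is governed by the roots $\lambda_1,\dots,\lambda_d$ of the minimal polynomial of $A$. For example, without any scaling, mean-square stability implies robust stability on the ellipsoid
\begin{align}\label{eq:intro}
 \sum_{i=1}^p\frac{\mu_i^2}{\alpha_i}\le\bigg(\max_{|z|=1}\sum_{k=1}^d\frac{1-|\lambda_k|^2}{|z-\lambda_k|^2}\bigg)^{-1}.
\end{align}

Several ingredients come from earlier work. De Bruyne, Anderson and Gevers \cite{DAG} bounded the $\cH_\infty$ norm of a transfer function with known poles by its $\cH_2$ norm, and Ivanov, Anderson, Absil and Gevers \cite{IAAG09,IAAG11} gave tight real, multivariable and weighted versions. The sum in \eqref{eq:intro} is the reproducing kernel behind those bounds. For one rank-one direction, sufficiency of \eqref{eq:intro} follows by combining them with the classical $\cH_2$ criterion for mean-square stability (see \cite{BF}). Estimating a resolvent by least-norm interpolation on the spectrum, in the Malmquist--Walsh basis, is a method of Nikolski \cite{nikolski} developed in \cite{szehr,fouchet}. Section~\ref{sec:other} uses the determinant argument of Kiefer and Wolfowitz \cite{KW}.

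For a stable nominal matrix $A$, the contributions are these:
\begin{itemize}
\item For every $c>0$ with $\rho(cA)<1$ we give an explicit ellipsoid of perturbations with a common quadratic Lyapunov function. It answers the question exactly for complex directions (Theorem~\ref{thm:main}).
\item For real data, no larger radius can be given in terms of $c$ and the minimal polynomial. For an individual real matrix, the radius is exact if the spectrum is real, and within a factor $\sqrt2$ of exact if $c\ge1$ (Theorem~\ref{thm:real}).
\item The ellipsoid contains \eqref{eq:CS}, and hence the box of \cite[Thm.~4.1]{GMS}. The improvement is unbounded even for $p=1$ and after optimizing over $c$ (Corollary~\ref{cor:simple}, Remark~\ref{rem:gain}).
\item The authors of \cite{GMS} propose looking for better auxiliary systems. In the class defined in Section~\ref{sec:problem}, we show that the least possible worst-case loss against the scaled small-gain test is exactly $\sqrt d$ (Theorem~\ref{thm:best}).
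\end{itemize}

Section~\ref{sec:problem} sets up the problem, and Sections~\ref{sec:scaled} and~\ref{sec:other} contain the theorems. Section~\ref{sec:design} turns to control design, Section~\ref{sec:numerical} revisits the pendulum of \cite{GMS}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem formulation}\label{sec:problem}

Matrices may be complex unless they are said to be real. We write $M^*$ for the conjugate transpose, $\rho(M)$ for the spectral radius and $\TT$ for the unit circle. Fix an $n\times n$ matrix $A$ with $\rho(A)<1$ and variances $\alpha_1,\dots,\alpha_p>0$. For directions $A_1,\dots,A_p$ and $\mu\in\RR^p$, put
\begin{align*}
 A(\mu)=A+\sum_{i=1}^p\mu_iA_i,\qquad \|\mu\|_\alpha^2=\sum_{i=1}^p\frac{\mu_i^2}{\alpha_i},\qquad N(P)=\sum_{i=1}^p\alpha_iA_i^*PA_i .
\end{align*}
The Cauchy--Schwarz inequality gives, for $P\succeq0$,
\begin{align}\label{eq:Delta}
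 \Delta^*P\Delta\preceq\|\mu\|_\alpha^2\,N(P),\qquad \Delta=\sum_i\mu_iA_i .
\end{align}
Let $\cP$ be the space of complex polynomials in $A$. Its dimension is the degree $d$ of the minimal polynomial, whose roots $\lambda_1,\dots,\lambda_d$ we list with multiplicity. For $z\in\TT$ the resolvent $G(z)=(zI-A)^{-1}$ belongs to $\cP$.

\begin{Def}[Auxiliary system]\label{def:aux}
An \emph{auxiliary system} for $A$ is a system
\begin{align}\label{eq:aux}
 x_{t+1}=\Big(F+\sum_{i=1}^p\sum_{j=1}^J\gamma_{tij}A_iH_j\Big)x_t
\end{align}
in which $F,H_1,\dots,H_J\in\cP$, $\rho(F)<1$, and the matrices $H_jF^t$ ($t\ge0$) span $\cP$. We enumerate these matrices as $(M_l)$. The $\gamma_{tij}$ are independent real random variables with mean zero and variance $\alpha_i$. The auxiliary system is \emph{real} if $A$, $F$ and the $H_j$ are real. It is \emph{mean-square stable} if $\EE[x_tx_t^*]\to0$ for every $x_0$.
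\end{Def}

The scaled system \eqref{eq:scaled}, with $c>0$ and $\rho(cA)<1$, is the case $F=cA$, $J=1$, $H_1=I$, so that $M_l=(cA)^l$. For $c\ge1$, mean-square stability of \eqref{eq:scaled} already implies $\rho(A)\le\rho(cA)<1$.

\begin{Def}[Guaranteed set]
Fix $A$, $F$, the $H_j$ and the variances, and let $\mathbb F$ be $\RR$ or $\CC$. The \emph{guaranteed set over $\mathbb F$} consists of all $\mu\in\RR^p$ such that $\rho(A(\mu))<1$ for every choice of $A_i\in\mathbb F^{n\times n}$ that makes \eqref{eq:aux} mean-square stable.
\end{Def}

We use two standard facts; in each, the Lyapunov matrix can be taken real if the data are real. First (\cite{boyd}), \eqref{eq:aux} is mean-square stable if and only if some $P\succ0$ satisfies
\begin{align}\label{eq:GLI}
 P\succ F^*PF+\sum_jH_j^*N(P)H_j .
\end{align}
Second, the bounded real lemma (see \cite{rantzer}) states that if $W,Z\succ0$ and $G(z)^*WG(z)\prec Z$ on $\TT$, then some $X\succ0$ satisfies
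\begin{align}\label{eq:BRL}
 (Ax+w)^*X(Ax+w)-x^*Xx\le w^*Zw-x^*Wx\qquad\text{for all }x,w .
\end{align}

\begin{Lem}\label{lem:mss}
The system \eqref{eq:aux} is mean-square stable if and only if some $P\succ0$ satisfies
\begin{align*}
 \Phi(P):=\sum_lM_l^*N(P)M_l\prec P .
\end{align*}
If $A_i=uv_i^*$ with a common vector $u\ne0$, this holds if and only if $\sigma:=\sum_i\alpha_i\sum_l|v_i^*M_lu|^2<1$.
\end{Lem}

\begin{proof}
If \eqref{eq:GLI} holds, then $P=\sum_t(F^t)^*(P-F^*PF)F^t\succ\Phi(P)$. Conversely, let $\Phi(P)\prec P$. For small $\delta>0$, the matrix $P'=\Phi(P)+\delta\sum_t(F^t)^*F^t$ satisfies $0\prec P'\prec P$, and so
\begin{align*}
 P'-F^*P'F=\sum_jH_j^*N(P)H_j+\delta I\succ\sum_jH_j^*N(P')H_j .
\end{align*}
If $A_i=uv_i^*$, then $\Phi(P)=(u^*Pu)Y$ for a fixed $Y\succeq0$ with $u^*Yu=\sigma$. Testing $\Phi(P)\prec P$ on $u$ gives $\sigma<1$. If $\sigma<1$, then $P=Y+\delta I$ gives $\Phi(P)\preceq Y\prec P$ for small $\delta>0$.
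\end{proof}

\subsection{Resolvent expansions and semidefiniteness}

The margins will be expressed through the least cost of expanding the resolvent in the $M_l$:
\begin{align}\label{eq:kappa}
 \kappa(z)=\min\Big\{\sum_l|a_l|^2\ :\ a\in\ell^2,\ \sum_la_lM_l=G(z)\Big\},\qquad z\in\TT .
\end{align}
The series converge because $\rho(F)<1$. Choose a unit vector $u$ whose annihilating polynomial is the minimal polynomial of $A$, with $u$ real if $A$ is real. Define the Gramian $S=\sum_lM_luu^*M_l^*$, and let $S^\dagger$ be its pseudoinverse.

\begin{Lem}\label{lem:kappa}
The matrix $S$ has rank $d$, and
\begin{align}\label{eq:gram}
 \kappa(z)=(G(z)u)^*S^\dagger G(z)u .
\end{align}
In particular $\kappa$ is positive and continuous. Moreover, for every $W\succeq0$,
\begin{align}\label{eq:res}
 G(z)^*WG(z)\preceq\kappa(z)\sum_lM_l^*WM_l .
\end{align}
\end{Lem}

\begin{proof}
The map $M\mapsto Mu$ is injective on $\cP$. Hence the range $\cP u$ of $S$ has dimension $d$, and the constraint in \eqref{eq:kappa} is equivalent to $\sum_la_lM_lu=G(z)u$. The right side is a nonzero vector in the range of $S$, and \eqref{eq:gram} is the usual formula for the least-norm solution. For this solution and any $x$,
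\begin{align*}
 \|W^{1/2}G(z)x\|^2=\Big\|\sum_la_lW^{1/2}M_lx\Big\|^2\le\kappa(z)\sum_l\|W^{1/2}M_lx\|^2 ,
\end{align*}
which is \eqref{eq:res}.
\end{proof}

For the scaled system, $\kappa$ has a closed form. Put
\begin{align*}
 \eps=1-\frac1{c^2},\qquad \pi_k(z)=\frac{1-c^2|\lambda_k|^2}{|z-\lambda_k|^2},\qquad \omega_k(z)=\frac{1-c^2\bar\lambda_kz}{c(z-\lambda_k)} .
\end{align*}
Expanding the squares shows that
\begin{align}\label{eq:omega}
 |\omega_k(z)|^2=1-\eps\pi_k(z),\qquad z\in\TT .
\end{align}

\begin{Lem}\label{lem:closed}
For the scaled system \eqref{eq:scaled},
\begin{align}\label{eq:closed}
 \kappa(z)=\sum_{k=1}^d\pi_k(z)\prod_{j<k}\big(1-\eps\pi_j(z)\big)=
 \begin{cases}
 \sum_k\pi_k(z), & c=1,\\[3pt]
 \eps^{-1}\big(1-\prod_k(1-\eps\pi_k(z))\big), & c\ne1 .
 \end{cases}
\end{align}
\end{Lem}

\begin{proof}
Identify $a\in\ell^2$ with the function $f(\zeta)=\sum_la_l\zeta^l$ in the Hardy space $\cH_2$ of the disc. Then $\kappa(z)$ is the minimum of $\|f\|^2$ subject to $f(cA)=G(z)$. Let
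\begin{align*}
 b_k(\zeta)=\frac{\zeta-c\lambda_k}{1-c\bar\lambda_k\zeta},\qquad b=\prod_{k=1}^db_k,\qquad
 \varphi_k(\zeta)=\frac{\sqrt{1-c^2|\lambda_k|^2}}{1-c\bar\lambda_k\zeta}\prod_{j<k}b_j(\zeta).
\end{align*}
The Malmquist--Walsh functions $\varphi_k$ form an orthonormal basis of the orthogonal complement of $b\cH_2$ (see \cite[Sec.~II.B]{szehr}). Clearing denominators verifies the identity
\begin{align*}
 1-\omega_k(z)b_k(\zeta)=\frac{(z-\zeta/c)(1-c^2|\lambda_k|^2)}{(z-\lambda_k)(1-c\bar\lambda_k\zeta)} .
\end{align*}
Multiply it by $\prod_{j<k}\omega_j(z)b_j(\zeta)$ and sum over $k$. The left side telescopes, and we obtain
\begin{align*}
 1-b(\zeta)\prod_k\omega_k(z)=(z-\zeta/c)f_0(\zeta),\qquad
 f_0=\sum_{k=1}^d\frac{\sqrt{1-c^2|\lambda_k|^2}}{z-\lambda_k}\Big(\prod_{j<k}\omega_j(z)\Big)\varphi_k .
\end{align*}
The numerator of $b$ is the minimal polynomial of $cA$. Thus $b(cA)=0$ and $f_0(cA)=G(z)$. If $f$ is any other solution, then $f-f_0$ vanishes at the points $c\lambda_k$ with their multiplicities. It therefore lies in $b\cH_2$ and is orthogonal to $f_0$. Hence $\kappa(z)=\|f_0\|^2$, which by \eqref{eq:omega} is the first expression in \eqref{eq:closed}. The second follows by telescoping.
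\end{proof}

\section{Robustness via stability of scaled systems}\label{sec:scaled}

Feedback is postponed to Section~\ref{sec:design}. For $c>0$ with $\rho(cA)<1$, define
\begin{align}\label{eq:r}
 r_c(A)=\bigg(\max_{z\in\TT}\ \sum_{k=1}^d\frac{1-c^2|\lambda_k|^2}{|z-\lambda_k|^2}\prod_{j<k}\Big|\frac{1-c^2\bar\lambda_jz}{c(z-\lambda_j)}\Big|^2\bigg)^{-1/2}.
\end{align}
By Lemma~\ref{lem:closed}, $r_c(A)^{-2}=\max_\TT\kappa$.

\subsection{Scalar case}

Let $n=p=1$ with real data. Mean-square stability means $\alpha_1A_1^2<1-c^2A^2$, which leaves the sign of $A_1$ free. So $|A+\mu A_1|<1$ holds for all such $A_1$ exactly when
\begin{align*}
 \frac{\mu^2}{\alpha_1}\le\frac{(1-|A|)^2}{1-c^2A^2}=r_c(A)^2 .
\end{align*}
This margin remains positive for $c\le1$, because the distance of the pole from the unit circle supplies the slack that scaling would otherwise have to provide.

\subsection{Multivariate case}

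\begin{Thm}\label{thm:main}
Let $\rho(A)<1$. Consider the scaled system \eqref{eq:scaled} with $c>0$ and $\rho(cA)<1$, and put $r=r_c(A)$. More generally, consider any auxiliary system \eqref{eq:aux} and put $r=(\max_\TT\kappa)^{-1/2}$.
\begin{enumerate}
\item[(a)] If the stochastic system is mean-square stable, then there are $X\succ0$ and $\delta>0$ such that
\begin{align*}
 A(\mu)^*XA(\mu)\preceq X-\delta I\qquad\text{whenever }\ \sum_{i=1}^p\frac{\mu_i^2}{\alpha_i}\le r^2 .
\end{align*}
Hence $x_{t+1}=A(\mu_t)x_t$ is exponentially stable, uniformly over all sequences $\mu_t$ in this ellipsoid. For real data $X$ can be taken real.
\item[(b)] If $\|\mu\|_\alpha>r$, then there are complex directions $A_i$ of rank at most one for which the stochastic system is mean-square stable and $A(\mu)$ has an eigenvalue on $\TT$.
\end{enumerate}
Thus the guaranteed set over $\CC$ is exactly $\{\mu:\|\mu\|_\alpha\le r\}$.
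\end{Thm}

\begin{proof}
(a) Take $P$ from Lemma~\ref{lem:mss}. For small $\delta>0$, the matrix $W=N(P)+\delta I$ still satisfies $\sum_lM_l^*WM_l\prec P$. By \eqref{eq:res},
\begin{align*}
 G(z)^*WG(z)\prec r^{-2}P\qquad\text{on }\TT .
\end{align*}
Let $X$ be given by \eqref{eq:BRL} with $Z=r^{-2}P$. For $\|\mu\|_\alpha\le r$ and $w=\sum_i\mu_iA_ix$, inequality \eqref{eq:Delta} gives $w^*Zw\le x^*N(P)x$. Therefore
\begin{align*}
 x^*A(\mu)^*XA(\mu)x-x^*Xx\le x^*N(P)x-x^*Wx=-\delta\|x\|^2 .
\end{align*}

(b) Put $s=\|\mu\|_\alpha$ and choose $z_0\in\TT$ with $s^2\kappa(z_0)>1$. With $u$ and $S$ as in Lemma~\ref{lem:kappa}, set
\begin{align}\label{eq:extremal}
 v=\frac{S^\dagger G(z_0)u}{\kappa(z_0)},\qquad A_i=\frac{\mu_i}{\alpha_is^2}\,uv^* .
\end{align}
By \eqref{eq:gram}, $v^*G(z_0)u=1$ and $\sum_l|v^*M_lu|^2=v^*Sv=1/\kappa(z_0)$. The number $\sigma$ of Lemma~\ref{lem:mss} therefore equals $1/(s^2\kappa(z_0))<1$, and the stochastic system is mean-square stable. On the other hand $A(\mu)=A+uv^*$, and
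\begin{align*}
 (A+uv^*)G(z_0)u=AG(z_0)u+u=z_0G(z_0)u .
\end{align*}
So $z_0$ is an eigenvalue of $A(\mu)$.
\end{proof}

\begin{Rem}\label{rem:shared}
The Lyapunov matrix has to be allowed to change between the stochastic and deterministic systems. Take $c=p=1$ and
\begin{align*}
 A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad A_1=he_1^\tp,\qquad h=\begin{bmatrix}1\\1\end{bmatrix}.
\end{align*}
Mean-square stability means $\alpha_1<1/2$, and $r_1(A)^2=1/2$. As $\alpha_1\uparrow1/2$, the margin in Theorem~\ref{thm:main} tends to $1/2$. This is the true two-sided margin, since $A(1/2)$ has the eigenvalue $1$.

Now let $P$ solve \eqref{eq:GLI} with slack $Q\succ0$, normalized by $h^\tp Ph=1$. Then $P=\alpha_1I+Q+A^\tp QA$, so $h^\tp Qh+e_1^\tp Qe_1=1-2\alpha_1$. Hence $Q\to0$ and $P\to I/2$ as $\alpha_1\uparrow1/2$. Since $\|A(\mu)\|^2\ge1+\mu^2$, the interval of $\mu$ certified by any such $P$ shrinks to $\{0\}$. This applies in particular to the margin of \cite[Thm.~3.2]{GMS}. That theorem uses the directions explicitly, so on other data its margin can be the larger one.
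\end{Rem}

\subsection{Real uncertainty directions}

Part (a) of Theorem~\ref{thm:main} applies to real systems as it stands, but the directions \eqref{eq:extremal} may be complex. We now bound what can be gained by excluding them. For a sublist $\Lambda$ of $\lambda_1,\dots,\lambda_d$, let $\kappa_\Lambda$ be the expression \eqref{eq:closed} formed from $\Lambda$ alone. It does not depend on the order of the list.

\begin{Lem}\label{lem:end}
If $\im\lambda\le0$ for all $\lambda\in\Lambda$, then $\kappa_\Lambda(z)\le\max\{\kappa_\Lambda(1),\kappa_\Lambda(-1)\}$ for all $z\in\TT$ with $\im z\ge0$.
\end{Lem}

\begin{proof}
Write $\re z=2\tau-1$, where we may assume $0<\tau<1$. For $\lambda_k\in\Lambda$,
\begin{align*}
 |z-\lambda_k|^2\ge1+|\lambda_k|^2-2\re z\re\lambda_k=\tau|1-\lambda_k|^2+(1-\tau)|1+\lambda_k|^2 .
\end{align*}
Two applications of the weighted inequality of arithmetic and geometric means give
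\begin{align*}
 \pi_k(z)\le\pi_k(1)^\tau\pi_k(-1)^{1-\tau}\le\tau\pi_k(1)+(1-\tau)\pi_k(-1).
\end{align*}
If $\eps=0$, sum over $k$. Otherwise put $q_k=1-\eps\pi_k$, which is nonnegative by \eqref{eq:omega}. If $\eps>0$, then
\begin{align*}
 q_k(z)\ge\tau q_k(1)+(1-\tau)q_k(-1)\ge q_k(1)^\tau q_k(-1)^{1-\tau}.
\end{align*}
If $\eps<0$, H\"older's inequality gives
\begin{align*}
 q_k(z)\le1+|\eps|\,\pi_k(1)^\tau\pi_k(-1)^{1-\tau}\le q_k(1)^\tau q_k(-1)^{1-\tau}.
\end{align*}
In both cases, multiply over $k$ and use $\kappa_\Lambda=(1-\prod_kq_k)/\eps$.
\end{proof}

\begin{Thm}\label{thm:real}
Let $A$ be real, with $\rho(A)<1$, $c>0$ and $\rho(cA)<1$. The guaranteed set of \eqref{eq:scaled} over $\RR$ is an ellipsoid $\{\mu:\|\mu\|_\alpha\le r_c^\RR(A)\}$. Its radius does not depend on $p$ or on the variances, and $r_c^\RR(A)\ge r_c(A)$. Moreover:
\begin{enumerate}
\item[(a)] $r_c^\RR(A)=r_c(A)$ if the maximum in \eqref{eq:r} is attained at $1$ or $-1$. This is always so when the spectrum of $A$ is real.
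\item[(b)] $r_c^\RR(A\oplus A)=r_c(A)$. Hence $r_c$ is the largest radius valid for real systems that depends only on $c$ and the minimal polynomial.
\item[(c)] If $c\ge1$, then $r_c^\RR(A)\le\sqrt2\,r_c(A)$.
\end{enumerate}
\end{Thm}

\begin{proof}
Call $s>0$ \emph{unsafe} if there are real matrices $\Delta$ and $P\succ0$ with
\begin{align}\label{eq:unsafe}
 P\succ c^2A^*PA+s^{-2}\Delta^*P\Delta,\qquad\rho(A+\Delta)\ge1 .
\end{align}
A vector $\mu\neq0$ lies outside the guaranteed set over $\RR$ exactly when $s=\|\mu\|_\alpha$ is unsafe. One direction follows from \eqref{eq:Delta} and \eqref{eq:GLI}; for the other, take $A_i=\mu_i\Delta/(\alpha_is^2)$. The set of unsafe numbers is open and is closed under increasing $s$, so it has the form $(r_c^\RR(A),\infty)$. Theorem~\ref{thm:main}(a) gives $r_c^\RR(A)\ge r_c(A)$.

We use two upper bounds on $r_c^\RR(A)$. First, the directions \eqref{eq:extremal} are real when $z_0=\pm1$, so
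\begin{align}\label{eq:real1}
 r_c^\RR(A)^{-2}\ge\max\{\kappa(1),\kappa(-1)\}.
\end{align}
Second, for a complex matrix $C$ write $\widehat C=\left[\begin{smallmatrix}\re C&-\im C\\ \im C&\re C\end{smallmatrix}\right]$. This operation preserves sums, products, adjoints, positive definiteness and spectral radii. We claim that
\begin{align}\label{eq:real2}
 r_c^\RR(A)\le r_c(C)\qquad\text{if $A$ is similar over $\RR$ to }\widehat C\oplus A' ,
\end{align}
where the block $A'$ may be absent. Condition \eqref{eq:unsafe} is invariant under real similarity, so assume $A=\widehat C\oplus A'$. For $s>r_c(C)$, Theorem~\ref{thm:main}(b) gives complex $\Delta$ and $P$ that satisfy \eqref{eq:unsafe} with $C$ in place of $A$. Since $\rho(cA')<1$, there is a real $P'\succ0$ with $P'\succ c^2(A')^\tp P'A'$. The real matrices $\widehat\Delta\oplus0$ and $\widehat P\oplus P'$ then show that $s$ is unsafe. This proves \eqref{eq:real2}.

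As $A$ is real, $\kappa(\bar z)=\kappa(z)$. So $\kappa$ has a maximizer $z_0$ with $\im z_0\ge0$.

(a) The first assertion follows from \eqref{eq:real1}, and the second from Lemma~\ref{lem:end}.

(b) The matrices $A$ and $A\oplus A=\widehat A$ have the same minimal polynomial. By \eqref{eq:real2}, $r_c(A)=r_c(\widehat A)\le r_c^\RR(\widehat A)\le r_c(A)$.

(c) Let $\Lambda_+$ list the roots with positive imaginary part, and $\Lambda_-$ the others. By (a) we may assume that $\Lambda_+$ is nonempty. The real Jordan form shows that \eqref{eq:real2} applies with $C$ the direct sum of the Jordan blocks of $A$ whose eigenvalues lie in $\Lambda_+$. Hence $\kappa_{\Lambda_+}(z_0)\le r_c(C)^{-2}\le r_c^\RR(A)^{-2}$. Listing $\Lambda_-$ first in \eqref{eq:closed} gives
\begin{align*}
 \kappa=\kappa_{\Lambda_-}+\kappa_{\Lambda_+}\prod_{\lambda_k\in\Lambda_-}(1-\eps\pi_k).
\end{align*}
For $c\ge1$ the product lies in $[0,1]$, so $\kappa_{\Lambda_-}\le\kappa\le\kappa_{\Lambda_-}+\kappa_{\Lambda_+}$. Lemma~\ref{lem:end} and \eqref{eq:real1} now yield
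\begin{align*}
 r_c(A)^{-2}=\kappa(z_0)\le\max\{\kappa(1),\kappa(-1)\}+\kappa_{\Lambda_+}(z_0)\le2\,r_c^\RR(A)^{-2},
\end{align*}
as required.
\end{proof}

\subsection{Conservative simplifications}

Discarding information about the poles gives simpler margins, among them the earlier ones.

\begin{Cor}\label{cor:simple}
\leavevmode
\begin{enumerate}
\item[(a)] If $c>1$ and $\rho(cA)<1$, then $r_c(A)^2\ge1-c^{-2}$. The inequality is strict unless $A$ has an eigenvalue of modulus $c^{-2}$. In particular, Theorem~\ref{thm:main} contains \eqref{eq:CS} and \cite[Thm.~4.1]{GMS}.
\item[(b)] If \eqref{eq:scaled} is mean-square stable with $c=1$, then $A(\mu)$ is stable whenever
\begin{align*}
 \sum_{i=1}^p\frac{\mu_i^2}{\alpha_i}\le\frac1n\cdot\frac{1-\rho(A)}{1+\rho(A)} .
\end{align*}
No larger bound depending only on $n$ and $\rho(A)$ is valid, even for real data.
\end{enumerate}
\end{Cor}

\begin{proof}
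(a) By \eqref{eq:omega} and \eqref{eq:closed}, $r_c(A)^2=\eps/(1-\min_\TT\prod_k|\omega_k|^2)$. The minimum is zero exactly when $c^2|\lambda_k|=1$ for some $k$. If $c^2=1+\sum_i\eta_i$, $\alpha_i\ge c^2\eta_i$ and $|\mu_i|\le\eta_i$, then $\|\mu\|_\alpha^2\le c^{-2}\sum_i\eta_i=1-c^{-2}$.

(b) Each of the $d\le n$ terms in the sum over $k$ in \eqref{eq:intro} is at most $(1+\rho(A))/(1-\rho(A))$. For a single Jordan block with a nonnegative eigenvalue, $d=n$ and equality holds at $z=1$. Theorem~\ref{thm:real}(a) then gives optimality.
\end{proof}

\begin{Rem}\label{rem:gain}
Tuning $c$ in the earlier bounds does not recover Theorem~\ref{thm:main}. Let $A$ be the $n\times n$ shift, with $Ae_1=0$ and $Ae_{k+1}=e_k$, and let $p=1$ and $A_1=e_ne_1^\tp$. The characteristic polynomial of $A(\mu)$ is $z^n-\mu$, so the true margin is $1$. By Lemma~\ref{lem:mss}, mean-square stability means $\alpha_1<c^{-2(n-1)}$. For every $c>1$, the squared margin from \eqref{eq:CS} is therefore at most
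\begin{align*}
 (1-c^{-2})\,c^{-2(n-1)}\le1/n .
\end{align*}
In contrast, $r_c(A)^{-2}=\sum_{k=0}^{n-1}c^{-2k}$. As the variance approaches its limit, the squared margin from Theorem~\ref{thm:main} tends to $(\sum_{k=0}^{n-1}c^{2k})^{-1}$. This exceeds $3/4$ for all $n$ when $c=1/2$, and it tends to the true value as $c\downarrow0$.
\end{Rem}

\section{Robustness via stability of other auxiliary systems}\label{sec:other}

Theorem~\ref{thm:main} gives the margin of each auxiliary system, so we can ask which auxiliary system to use. Fix the directions and the variances. If \eqref{eq:aux} is mean-square stable with variances $\tau\alpha_i$, the theorem certifies $\|\mu\|_\alpha\le r\sqrt\tau$. Let $s_{\rm aux}$ be the supremum of $r\sqrt\tau$ over all such $\tau$.

As a benchmark, let $s_{\rm sg}$ be the margin of the small-gain test with constant scalings. It is the supremum of all $s$ for which some $P\succ0$ satisfies
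\begin{align}\label{eq:sg}
 s^2\,G(z)^*N(P)G(z)\prec P\qquad\text{on }\TT .
\end{align}
Lemma~\ref{lem:mss} and \eqref{eq:res} give $s_{\rm aux}\le s_{\rm sg}$.

The margin of \cite[Thm.~4.1]{GMS} can fall arbitrarily far below this benchmark already for $n=2$. For $A=\diag(\lambda,0)$, $A_1=\diag(0,1)$ and $\alpha_1=1$ we have $s_{\rm sg}=1$, whereas that theorem requires $(1+\eta_1)\lambda^2<1$. A suitable auxiliary system limits the loss, wherever the poles lie.

\begin{Thm}\label{thm:best}
Let $A$ be real with $\rho(A)<1$, and let $d$ be the degree of its minimal polynomial.
\begin{enumerate}
\item[(a)] There is a real auxiliary system with $F=0$ and $J=d$, with $H_1,\dots,H_d$ depending only on $A$, such that for all $p$, all directions and all variances,
\begin{align*}
 s_{\rm sg}/\sqrt d\le s_{\rm aux}\le s_{\rm sg}.
\end{align*}
\item[(b)] For every real choice of $F,H_1,\dots,H_J$ allowed by Definition~\ref{def:aux}, there are $p=d$ real rank-one directions for which, with unit variances, $0<s_{\rm aux}=s_{\rm sg}/\sqrt d<\infty$.
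\end{enumerate}
\end{Thm}

\begin{proof}
(a) Write $G(z)=\sum_{k=1}^dg_k(z)A^{k-1}$. By Cauchy's formula, every power of $A$ lies in the span of the $G(z)$, so the vectors $g(z)$, $z\in\TT$, span $\CC^d$. The convex hull of $\{g(z)g(z)^*:z\in\TT\}$ is therefore a compact set containing a positive definite matrix. Following \cite{KW}, let
\begin{align*}
 \Gamma=\int g(z)g(z)^*\,d\nu(z)\succ0
\end{align*}
maximize $\log\det$ over this set, where $\nu$ is a finitely supported probability measure. The maximizer is unique by strict concavity. The set is invariant under complex conjugation, because $g(\bar z)=\overline{g(z)}$, so $\Gamma$ is real. The derivative of $\log\det$ at $\Gamma$ in the direction $g(z)g(z)^*-\Gamma$ is nonpositive, that is,
\begin{align*}
 g(z)^*\Gamma^{-1}g(z)\le d\qquad\text{on }\TT .
\end{align*}

Factor $\Gamma=LL^\tp$ with $L$ real and square, and put $H_j=\sum_kL_{kj}A^{k-1}$. These matrices form a basis of $\cP$, and $\sum_ja_jH_j=G(z)$ exactly when $La=g(z)$. With $F=0$ we get $\kappa(z)=g(z)^*\Gamma^{-1}g(z)\le d$, so $r\ge1/\sqrt d$. Furthermore,
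\begin{align*}
 \Phi(P)=\sum_{j,k=1}^d\Gamma_{jk}(A^{j-1})^\tp N(P)A^{k-1}=\int G(z)^*N(P)G(z)\,d\nu(z).
\end{align*}
If \eqref{eq:sg} holds, integrating it gives $s^2\Phi(P)\prec P$. By Lemma~\ref{lem:mss}, the auxiliary system is mean-square stable with variances $s^2\alpha_i$. Hence $s_{\rm aux}\ge rs\ge s/\sqrt d$.

(b) Take $u$ and $S$ as in Lemma~\ref{lem:kappa}. The spectral decomposition of $S$ gives a real matrix $V=[v_1\ \cdots\ v_d]$ with $VV^\tp=S^\dagger$ and $V^\tp SV=I_d$. Put $A_i=uv_i^\tp$. When all variances equal $\tau$, the number $\sigma$ of Lemma~\ref{lem:mss} is $\tau d$. Thus $s_{\rm aux}=r/\sqrt d$, and it remains to show that $s_{\rm sg}=r$.

Here $N(P)=(u^\tp Pu)VV^\tp$, and $\|V^\tp G(z)u\|^2=\kappa(z)$ by \eqref{eq:gram}. Testing \eqref{eq:sg} on $u$ gives $s_{\rm sg}\le r$. Conversely, let $0<s<r$ and $P=uu^\tp+T(I-uu^\tp)$ with $T>0$, so that $N(P)=VV^\tp$. Put $D=s\max_\TT\|V^\tp G(z)\|$. For $x=\xi u+w$ with $w\perp u$,
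\begin{align*}
 s\|V^\tp G(z)x\|\le\frac sr|\xi|+D\|w\|\le\Big(\frac{s^2}{r^2}+\frac{D^2}{T}\Big)^{1/2}(x^*Px)^{1/2}.
\end{align*}
For large $T$ the factor on the right is less than one, which gives \eqref{eq:sg}.
\end{proof}

\section{Input uncertainties and robust control design}\label{sec:design}

Consider a real nominal pair $(A,B)$, where $A$ may now be unstable. Let $B$ have uncertainty directions $B_1,\dots,B_q$ with variances $\beta_j>0$. For cost matrices $Q,R\succ0$, the generalized Riccati equation of the scaled pair $(cA,cB)$ and its gain are (see \cite{GMS})
\begin{equation}\label{eq:gare}
\begin{aligned}
 P&=Q+c^2A^\tp PA+\sum_i\alpha_iA_i^\tp PA_i-c^4A^\tp PB\,Z^{-1}B^\tp PA,\\
 Z&=R+c^2B^\tp PB+\sum_j\beta_jB_j^\tp PB_j,\qquad K=-c^2Z^{-1}B^\tp PA .
\end{aligned}
\end{equation}
Completing the square shows that a solution $P\succ0$ satisfies \eqref{eq:GLI} with slack $Q+K^\tp RK$, for the drift $c(A+BK)$ and the directions $A_i$ and $B_jK$. Suppose that $\rho(A+BK)<1$, which is automatic for $c\ge1$. By Theorem~\ref{thm:main}, the gain $K$ then stabilizes the pair $(A+\sum_i\mu_iA_i,\ B+\sum_j\nu_jB_j)$ whenever
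\begin{align}\label{eq:cl}
 \sum_{i=1}^p\frac{\mu_i^2}{\alpha_i}+\sum_{j=1}^q\frac{\nu_j^2}{\beta_j}\le r_c(A+BK)^2,
\end{align}
even if $\mu$ and $\nu$ vary in time.

\begin{Alg}[Robust control design]\label{alg}
The input is the problem data, relative uncertainty sizes $\theta_i,\phi_j>0$, and a finite list of candidates $(c,\alpha,\beta)$.
\begin{enumerate}
\item For each candidate, solve \eqref{eq:gare}. Discard the candidate if there is no solution $P\succ0$ or if $\rho(A+BK)\ge1$.
\item Evaluate \eqref{eq:r} and set $y=r_c(A+BK)\big(\sum_i\theta_i^2/\alpha_i+\sum_j\phi_j^2/\beta_j\big)^{-1/2}$.
\item Return the gain with the largest $y$ and its ellipsoid \eqref{eq:cl}, which contains the box $|\mu_i|\le y\theta_i$, $|\nu_j|\le y\phi_j$.
\end{enumerate}
\end{Alg}

If the list includes the feasible candidate selected by \cite[Algorithm~2]{GMS}, then by Corollary~\ref{cor:simple}(a) the returned box is at least as large as the one obtained there.

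\section{Numerical results}\label{sec:numerical}

The inverted pendulum of \cite{GMS} can be worked out in closed form. Its data are
\begin{align*}
 A=\begin{bmatrix}1&0.1\\0.5&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.1\end{bmatrix},\qquad A_1=e_2e_1^\tp .
\end{align*}
Write $A_K=A+BK$, with trace $a$ and determinant $b$. Since $\det(A_K+\mu A_1)=b-0.1\mu$, no gain has a two-sided margin larger than $10$.

The numbers $e_1^\tp A_K^te_2$ for $t=0,1,2,3$ are $0$, $0.1$, $0.1a$ and $0.1(a^2-b)$. By Lemma~\ref{lem:mss}, mean-square stability of the scaled closed loop requires $\alpha_1<100/c^2$. The gain $K_0=[-105\ \ {-20}]$, for which $a=b=0$, achieves it for every such variance. For fixed $c$, as $\alpha_1\uparrow100/c^2$, the same lemma forces $a,b\to0$, so the Riccati gain tends to $K_0$. The minimal polynomial of $A_K$ always has degree two, and hence $r_c(A_K)^{-2}\to1+c^{-2}$. The margin certified by Algorithm~\ref{alg} therefore tends to
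\begin{align*}
 \sqrt{\frac{100/c^2}{1+c^{-2}}}=\frac{10}{\sqrt{1+c^2}} .
\end{align*}
For small $c$ this is arbitrarily close to the best two-sided margin of any gain. In comparison, for every gain, \cite[Thm.~4.1]{GMS} requires $\eta_1(1+\eta_1)^2<100$, that is, $\eta_1<4$. The bound \eqref{eq:CS} gives at most $10c^{-1}\sqrt{1-c^{-2}}\le5$. Table~\ref{tab} collects the values.

\begin{table}[ht]
\caption{Certified margins for the pendulum. The values from \cite{GMS} are those reported there; the other certified margins are limits computed above.}\label{tab}
\centering
\begin{tabular}{llc}
\toprule
Method & Type & Margin\\
\midrule
\cite[Algorithm 2]{GMS} & two-sided & 3.970\\
Bound \eqref{eq:CS} with the best $c$ & two-sided & 5.000\\
\cite[Algorithm 1]{GMS} & one-sided & 6.997\\
Algorithm~\ref{alg} with $c=1$ & two-sided & 7.071\\
Algorithm~\ref{alg} with $c=0.1$ & two-sided & 9.950\\
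\midrule
Upper limit over all gains & two-sided & 10\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future work}\label{sec:conclusion}

For a stable nominal matrix, mean-square stability of the scaled system certifies an ellipsoid of perturbations whose radius is set by the scaling and the minimal polynomial. No larger radius follows from those data.

We have not found a formula for $r_c^\RR(A)$ for a general real matrix with nonreal eigenvalues. Theorem~\ref{thm:real} determines it within a factor $\sqrt2$ when $c\ge1$. We do not claim that this factor is optimal, and we have no corresponding factor for $c<1$. It also remains to use Theorem~\ref{thm:best} for synthesis, where the matrices $H_j$ depend on the gain being designed.

\end{document}
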